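# Universal Confidence Bands for Convex Chance Constraints: How Much of the Gain from Smoothing Can Be Certified?

Claude

*Autonomous unpublished manuscript*

Keywords: universal confidence band, chance constraints, convex discrepancy, adaptation, goodness of fit

Mathematics Subject Classification: 62G15, 62G07, 62G10, 90C15

**Abstract**

Confidence sets for convex chance constraints can be obtained from a band which covers the probabilities of all convex events at once. We study such bands for densities on the unit ball of $\mathbb R^m$, $m\ge4$. Suppose that coverage is required on a Hölder class of order $s\ge0$, while the true density has smoothness $t\ge s$. We show that the optimal worst-case width is of order
$$n^{-(2s+2)/(4s+m+1)}+n^{-(t+2)/(2t+m)},$$
up to constants if $s(m-5)<2$ and up to a factor $(\log n)^{5/2}$ otherwise. Unannounced smoothness thus improves the exponent if and only if $s(m-5)>2$.

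The first term is unavoidable at each single density which satisfies the Hölder bound strictly and is bounded away from zero on some cube. In particular, among bands valid for all distributions, sample average approximation has the optimal order at every bounded density on the ball which is bounded away from zero on some cube, however smooth it is. The results are applied to optimal values and to goodness of fit.

## 1 Introduction

A chance constraint requires a random vector $Z\in\mathbb R^m$ to fall into a set $M(x)$, which depends on the decision $x$, with probability at least $p$. In many models these sets are convex. The stability of the problem is then governed by the distance
$$\Delta(P,P'):=\sup_{M\in\mathcal M}|P(M)-P'(M)|,$$
where $\mathcal M$ is the family of closed convex sets, cf. [16]. If $P$ is known only through a sample, a confidence band for $(P(M))_{M\in\mathcal M}$ yields confidence sets for all such constraints.

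Following [20], a confidence set is called universal if it keeps its level for each sample size. Vogel and Seeger [21] construct universal bands for chance constraints from kernel density estimators and Scheffé's identity. For densities of smoothness $s\in(0,1]$ or $s=2$ their bounds lead to the width $n^{-s/(2s+m)}$. The construction needs a known smoothness bound. The authors suggest that this bound could itself come from a preliminary confidence set. They also propose to use bands for checking whether a convenient distribution, such as a normal one, fits the data.

Scheffé's identity pays for all Borel sets. For convex sets, $m\ge4$, and a bounded density with bounded support, the empirical measure already has an error of order at most $n^{-2/(m+1)}$; see [17], [18], [11] for this exponent. Smoothing gives a smaller error when the density is smooth. The question is how much of this gain a confidence band can inherit when the smoothness is not guaranteed beforehand.

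We answer it for $m\ge4$ and densities on the unit ball. Put
$$\rho_n(s):=n^{-\frac{2s+2}{4s+m+1}},\qquad \tau_n(t):=n^{-\frac{t+2}{2t+m}}.$$
If coverage is required on a Hölder class of order $s$, the optimal width over its members of smoothness $t\ge s$ is
$$\rho_n(s)+\tau_n(t).\tag{1}$$
Here the Hölder bounds have to leave room for perturbations, see Theorem 2. The order (1) is exact if $s(m-5)<2$, and exact up to $(\log n)^{5/2}$ otherwise. For $t=s$ it is simply the rate of estimation. Our concern is the case $t>s$, where two regimes appear.

If $s(m-5)\le2$, the first term dominates for all $t\ge s$, and additional smoothness does not improve the exponent. This covers the dimensions 4 and 5, and the case $s=0$ in every dimension $m\ge4$.

If $s(m-5)>2$, one band attains, up to logarithms, the width which would be optimal for known $t$, as long as
$$t\le\frac{2s(m-4)-2}{m-3}.$$
Beyond this value no band does. For example, let $m=10$ and $s=2$. The exponent is $1/7$ with Scheffé's identity and $2/11$ with the empirical measure. The optimal exponent grows from $2/7$ at $t=2$ to $6/19$ at $t=22/7$ and then stays constant.

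Limits to the adaptation of confidence sets were established by Low [13] for point values and by Robins and van der Vaart [15] for $L_2$. The closest work known to us is that of Deo and Randrianarisoa [7] on Wasserstein distances, where the range of adaptation also depends on the dimension. These analyses rest on isotropic expansions, which do not capture $\Delta$. The rate $\tau_n(t)$ is known from estimation against twice differentiable test functions [12].

Our lower bound uses Ingster's mixture method [10], but needs a new mixture. The customary choice would attach random signs to the caps of one fixed convex surface. For $s=0$ its second moment stays bounded only up to the distance $n^{-4/(m+3)}$, because pairs of observations in the same cap reveal the perturbation. We randomize the height and the slope of the surface at all scales, so that two independent copies are rarely tangent. Perturbations along surfaces which merely cross are almost orthogonal. The use of a random structure with few self-overlaps is inspired by path detection [2].

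For the upper bound we write a convex probability as an integral over tangent discs. Large discs are estimated, and the contribution of small discs is bounded by local quadratic statistics. The parabolic scaling involved is familiar from curvelets [6] and filament detection [3].

Section 2 contains the main statements. Section 3 treats chance constraints, smallest convex regions and goodness of fit. The proofs for Section 2 are collected in Section 4.

## 2 Confidence Bands for Convex Events

Let $Z_1,\dots,Z_n$ be i.i.d. with distribution $P$ and empirical measure $P_n$. We write $\lambda$ for the Lebesgue measure, $B$ for the closed unit ball, $d:=m-1$, and $z=(y,u)\in\mathbb R^d\times\mathbb R$. Densities are identified with their measures. The letters $c,C$ denote positive constants which do not depend on $n$.

Let $\|f\|_0:=\sup|f|$. For $s>0$ and $k=\lceil s\rceil-1$ let
$$\|f\|_s:=\max_{|\alpha|\le k}\sup|\partial^\alpha f|+\max_{|\alpha|=k}\sup_{z\ne z'}\frac{|\partial^\alpha f(z)-\partial^\alpha f(z')|}{|z-z'|^{s-k}}.$$
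The class $\mathcal F(s,L)$ consists of the densities on $\mathbb R^m$ which vanish outside $B$ and satisfy $\|f\|_s\le L$.

Fix $\eta\in(0,1/2)$. A band $(\underline P_n,\overline P_n)$ is *universal* for a family of distributions if, for each $n$ and each $P$ in the family,
$$P^n\big(\underline P_n(M)\le P(M)\le\overline P_n(M)\ \ \forall M\in\mathcal M\big)\ge1-\eta .$$
Its width is $w_n:=\sup_M(\overline P_n(M)-\underline P_n(M))$. Widths and coverage events are assumed to be measurable.

The lower bounds hold at distributions $P_*$ with the following property, which is shared by all continuous densities.

(P) There are $a>0$ and an open cube $U$ such that $P_*(A)\ge a\lambda(A\cap U)$ for all Borel sets $A$.

**Theorem 1 (Invisible Perturbations)**
*Let $m\ge2$, $s\ge0$, $\varepsilon>0$, and let $P_*$ satisfy (P), where without loss of generality $U=(-\gamma,\gamma)^m$, $\gamma\le1$. There is $c>0$ such that for all large $n$ there are a random function $v\in C_c^\infty(U)$ and a random set $M\in\mathcal M$ with the following properties.*

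*(i) Always $\int v=0$, $|v|\le a$, $\|v\|_s\le\varepsilon$, and $\int_Mv\ge c\rho_n(s)$.*

*(ii) Always $\{u\ge\gamma|y|\}\subset M\subset\{u\ge0\}$.*

*(iii) The total variation distance between $P_*^n$ and the mixture $\mathbb E(P_*+v)^n$ tends to zero.*

**Theorem 2 (Lower Bounds)**
*Let $m\ge2$, $s\ge0$, and let $f_*\in\mathcal F(s,L)$ satisfy (P) and $\|f_*\|_s<L$. Every band which is universal for $\mathcal F(s,L)$ has the following properties, with constants $c>0$ independent of the band.*

*(i) $\liminf_n P_*^n(w_n\ge c\rho_n(s))\ge1-2\eta$, where $P_*$ has the density $f_*$.*

*(ii) If $t\ge s$ and $\|f_*\|_t<L'$, then*
$$\liminf_n\sup_{P\in\mathcal F(s,L)\cap\mathcal F(t,L')}P^n(w_n\ge c\tau_n(t))\ge1-2\eta.$$

For $m\ge4$ the rate $\tau_n(t)$ is non-increasing in $t$, and $\tau_n(s)=O(\rho_n(s))$ if and only if $s(m-5)\le2$. Below this threshold a band of fixed width is therefore optimal.

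**Theorem 3 (Fixed Width)**
*Let $m\ge4$, $s\ge0$ and $s(m-5)<2$. There are estimators $\hat P_n(M)$ and $C=C(m,s,L)$ such that for all $\kappa\ge1$*
$$\sup_n\sup_{P\in\mathcal F(s,L)}P^n\Big(\sup_{M\in\mathcal M}|\hat P_n(M)-P(M)|>C\kappa\rho_n(s)\Big)\le e^{-\kappa}.$$
*For $s=0$ one can take $\hat P_n=P_n$.*

**Theorem 4 (Data-Dependent Width)**
*Let $s>0$, $s(m-5)\ge2$ and $T\ge s$. There is a band, depending only on $m,s,L,T,\eta$, which is universal for $\mathcal F(s,L)$ and has the following property. For all $t\in[s,T]$ and $L'>0$ there is $C$ such that for $n\ge3$ and $P\in\mathcal F(s,L)\cap\mathcal F(t,L')$*
$$P^n\Big(w_n\le C(\log n)^{5/2}\big(\rho_n(s)+\tau_n(t)\big)\Big)\ge1-\eta/n .$$

We do not know whether a logarithmic factor is necessary in Theorem 4. No claim is made about the numerical effort of the constructions.

## 3 Applications

### 3.1 Chance Constraints and Sample Average Approximation

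Let $\Gamma(p):=\{x:P(M(x))\ge p\}$ with $M(x)\in\mathcal M$. As in the relaxation approach of [21], define $\underline\Gamma_n(p)$ and $\overline\Gamma_n(p)$ by replacing $P$ with $\underline P_n$ and $\overline P_n$. On the coverage event,
$$\Gamma(p+w_n)\subset\underline\Gamma_n(p)\subset\Gamma(p)\subset\overline\Gamma_n(p)\subset\Gamma(p-w_n)$$
for all $p$ and all such constraints. Narrower bands may exist for a small family of events, for instance for half-spaces.

Without smoothness bounds one can use the standard Rademacher radius [4]. With independent random signs $\sigma_i$ let
$$R_n:=\mathbb E_\sigma\sup_{M\in\mathcal M}\Big|\frac1n\sum_{i=1}^n\sigma_i\mathbf 1_M(Z_i)\Big|,\qquad\beta_n:=2R_n+3\sqrt{\frac{\log(2/\eta)}{2n}}.$$

**Theorem 5 (Optimality of Sample Average Approximation)**
*Let $m\ge4$.*

*(i) The band $P_n(M)\pm\beta_n$ is universal for all distributions. On $\mathcal F(0,L)$ its expected width is at most $Cn^{-2/(m+1)}$.*

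*(ii) If $P_*$ satisfies (P), every band which is universal for all distributions fulfils*
$$\liminf_nP_*^n(w_n\ge cn^{-2/(m+1)})\ge1-2\eta.$$
*If $P_*$ has a $C^\infty$ density, it suffices that the band is universal for all $C^\infty$ densities.*

**Proof.** Symmetrization gives $\mathbb E\Delta(P_n,P)\le2\mathbb ER_n$. Coverage follows from the bounded differences inequality, applied to $\Delta(P_n,P)$ and to $R_n$. The converse symmetrization inequality $\mathbb ER_n\le2\mathbb E\Delta(P_n,P)+n^{-1/2}$ and Theorem 3 bound the width.

For (ii), apply Theorem 1 with $s=0$. Let $E$ be the event that the band contains $P_*$ and $w_n<c\rho_n(0)$. On $E$ the band misses each $P_*+v$, so $(P_*+v)^n(E)\le\eta$. By Theorem 1(iii), $P_*^n(E)\le\eta+o(1)$. The band misses $P_*$ with $P_*^n$-probability at most $\eta$, and the assertion follows. □

Hence a preliminary estimation of smoothness bounds cannot improve the order of a valid band.

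### 3.2 Smallest Convex Regions

The obstruction is already present in the optimal value of one chance constrained problem. Consider the search for a convex high density region,
$$V_p(P):=\inf\{\lambda(M):M\in\mathcal M,\ P(M)\ge p\}.$$

**Theorem 6 (Optimal Value)**
*Let $m\ge2$, $s\ge0$, and let $P_*$ have a density $f_*\in\mathcal F(s,L)$ with $\|f_*\|_s<L$. Suppose that $f_*$ equals its maximum $a$ on a convex body $S$, and let $0<p<a\lambda(S)$. Then every confidence interval for $V_p(P)$ with level $1-\eta$ on $\mathcal F(s,L)$ has length at least $c\rho_n(s)$ with $P_*^n$-probability at least $1-2\eta-o(1)$.*

**Proof.** We have $V_p(P_*)=p/a$. Choose the origin in the interior of $S$, close to its lowest level in $u$. Then choose $\gamma$ so small that $U\subset S$ and
$$a\lambda(S\cap\{u\ge\gamma|y|\})>p,\qquad a\lambda(S\cap\{0\le u\le\gamma\})<p/2.$$
Take $(v,M)$ from Theorem 1 with $\varepsilon=L-\|f_*\|_s$. For $w\ge\gamma$ the set $M_w:=M\cap S\cap\{u\le w\}$ satisfies
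$$(P_*+v)(M_w)=a\lambda(M_w)+\int_Mv.$$
This is continuous in $w$, smaller than $p$ at $w=\gamma$ because $|v|\le a$, and larger than $p$ for large $w$. Thus $V_p(P_*+v)\le(p-c\rho_n(s))/a$. We conclude as for Theorem 5(ii). □

Conversely, the inclusions of Section 3.1 turn a band into an interval for $V_p(P)$. At $P_*$, on the coverage event, its length is at most $2w_n/a$ once $w_n$ is small.

### 3.3 Fit of a Prescribed Distribution

Let $m\ge4$, and let $P_*$ have a $C^\infty$ density $f_*\in\mathcal F(s,L)$ with $\|f_*\|_s<L$. Consider tests of $P=P_*$ against $P\in\mathcal F(s,L)$, $\Delta(P,P_*)>\delta_n$. By Theorem 1, the sum of the two error probabilities is at least $1-o(1)$ if $\delta_n=c\rho_n(s)$ with small $c$.

In the other direction, reject if the band misses $P_*$ or $w_n>\delta_n$. Both errors are at most $\eta+o(1)$ for $\delta_n=C\rho_n(s)$ if $s(m-5)<2$, and for $\delta_n=C(\log n)^{5/2}\rho_n(s)$ otherwise. In the second case we use Theorem 4 with $t=T$ so large that $\tau_n(t)\le\rho_n(s)$. Thus testing has a better exponent than estimation exactly if $s(m-5)>2$.

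Theorem 1 also applies to a non-degenerate normal distribution. To distinguish it from all distributions at distance at least $\delta$, one needs at least of the order of $\delta^{-(m+1)/2}$ observations.

## 4 Proofs for Section 2

### 4.1 The Lower Bounds

We begin with a random function on a large cube $[0,R]^d$. Let $\ell_0:=1$ and $\ell_j:=(j^2+2)\ell_{j-1}$. A cube of level $j$ has side $\ell_j$. For $j\ge1$ its concentric *core* of side $j^2\ell_{j-1}$ is divided into $j^{2d}$ cubes of level $j-1$, its children. Cubes of level 0 are called leaves.

A cube of level $j$ contains $N_j=\prod_{i\le j}i^{2d}$ leaves. Since $\prod_i i^2/(i^2+2)>0$, we have $c\ell_j^d\le N_j\le\ell_j^d$. Choose $J$ with $\ell_J\le R<\ell_{J+1}$, and place $\lfloor R/\ell_J\rfloor^d$ non-overlapping cubes of level $J$ in $[0,R]^d$. The total number of leaves lies between $cR^d$ and $\ell_{J+1}^d$.

The centre of a cube $Q$ is denoted by $\xi_Q$. For $Q$ of level $j\ge1$ let $\omega_Q$ be smooth, supported in $Q$, equal to 1 on the core, and with derivatives of order $i\le2$ bounded by $C\ell_{j-1}^{-i}$. Define independent random affine functions
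$$A_Q(\xi):=\alpha_j\big(V_0+V\cdot(\xi-\xi_Q)/\ell_j\big),\qquad\alpha_j:=c_0\ell_{j-1}^2/j^2,$$
with $(V_0,V)$ uniform on $[-1,1]^m$, and put $G:=\sum_Q\omega_QA_Q$. Level $j$ contributes at most $Cc_0/j^2$ to the norm of the Hessian. We fix $c_0=c_0(m)$ such that $\|\nabla^2G\|\le1$. On a leaf, $G$ is the sum of the $A_Q$ over its ancestors, hence affine.

The next lemma is the core of the argument.

**Lemma 1.** *Let $W$ be bounded and integrable on $\mathbb R\times\mathbb R^d$, and let $G'$ be an independent copy of $G$. There is $\kappa=\kappa(W,m)>0$ such that*
$$\lim_{R\to\infty}\mathbb E\exp\Big(\kappa\sum_{S\text{ leaf}}\big|W\big((G-G')(\xi_S),\nabla(G-G')(\xi_S)\big)\big|\Big)=1.$$

**Proof of Lemma 1.** Parametrize an affine function by its gradient and its value at one point. The resulting Lebesgue measure does not depend on the point. For $Q$ of level $j\ge1$, the difference $A_Q-A_Q'$ has a density bounded by $D_j:=\ell_j^d\alpha_j^{-m}$. Put $D_0:=1$. Since $2m=2d+2$ and $\ell_j\ge3^j$,
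$$\ell_{j+1}^dD_j\le Cj^{8m}\ell_{j-1}^{-2}\quad(j\ge1),\qquad\text{hence}\qquad\Sigma:=\sum_{j\ge0}\ell_{j+1}^dD_j<\infty.\tag{2}$$

We define non-negative functions $F_Q$ of an affine argument $A$. For a leaf let
$$1+F_S(A):=\exp\big(\kappa|W(A(\xi_S),\nabla A)|\big),$$
and for the other cubes let
$$1+F_Q(A):=\mathbb E\prod_{\tilde Q\text{ child of }Q}\big(1+F_{\tilde Q}(A+A_Q-A_Q')\big).$$
By independence, the expectation in the lemma equals $\prod_Q(1+F_Q(0))$, taken over the cubes of level $J$.

For $\kappa\le1$, both the integral and the supremum of $F_S$ are at most $X_0:=C_1\kappa$. For $x_i\ge0$ we have $\prod(1+x_i)-1\le(\sum x_i)\exp(\sum x_i)$. Convolution with the law of $A_Q-A_Q'$ preserves the integral and gives a function bounded by $D_j$ times that integral. Consequently, at level $j$,
$$\int F_Q\le X_j,\qquad\sup F_Q\le D_jX_j,\qquad X_j:=j^{2d}X_{j-1}\exp\big(j^{2d}D_{j-1}X_{j-1}\big).$$

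Choose $\kappa$ with $eC_1\kappa\Sigma\le1$. If $X_i\le eC_1\kappa N_i$ for all $i<j$, then
$$X_j=C_1\kappa N_j\exp\Big(\sum_{i=1}^ji^{2d}D_{i-1}X_{i-1}\Big)\le C_1\kappa N_j\exp\Big(eC_1\kappa\sum_{i=1}^jN_iD_{i-1}\Big)\le eC_1\kappa N_j.$$
So this bound holds for all $j$. The expectation therefore lies between 1 and $\exp(eC_1\kappa\,\ell_{J+1}^dD_J)$, which tends to 1 by (2). □

**Proof of Theorem 1.** Let $r:=n^{-1/(4s+m+1)}$, $\gamma':=\gamma/(3d)$ and $R:=\gamma'/r$. The function
$$g(y):=|y|^2+r^2G(y/r)$$
has a Hessian between $I$ and $3I$, and $g(0)=0$, $\nabla g(0)=0$. On $[0,\gamma']^d$ we therefore have $0\le g\le\gamma/2$ and $|\nabla g|\le\gamma$. Let $M$ be the set of points lying on or above all tangent planes of $g$ with base point in $[0,\gamma']^d$. It satisfies (ii), and over this cube it coincides with the epigraph of $g$.

Take a non-zero smooth $\chi\ge0$ supported in $(-1/2,1/2)^d$. Take $\phi\in C_c^\infty(-1,1)$ such that $\zeta:=\phi^{(m)}$ satisfies $\int_0^\infty\zeta=1$. For a small constant $\vartheta>0$ put
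$$v(y,u):=\vartheta r^{2s}\sum_{S\text{ leaf}}\chi(y/r-\xi_S)\,\zeta\Big(\frac{u-g(y)}{r^2}\Big).$$
For large $n$ this function is supported in $U$, and $\int v=0$.

On the support of each summand, $g$ is $|y|^2$ plus an affine function of bounded slope. Hence $|\partial^\alpha v|\le C_\alpha\vartheta(r^2)^{s-|\alpha|}$, which gives $\|v\|_s\le C\vartheta$. There are at least $cr^{-d}$ leaves, so
$$\int_Mv\ge c\vartheta r^{2s+2}=c\vartheta\rho_n(s).$$
This proves (i).

Let $v'$ be built from $G'$. Since $nr^{4s+d+2}=1$, a change of variables yields
$$n\int vv'=\vartheta^2\sum_SW\big((G-G')(\xi_S),\nabla(G-G')(\xi_S)\big),$$
where
$$W(q,p):=\int\chi^2(\xi)H^{(m)}(q+p\cdot\xi)\,d\xi,\qquad H(q):=\int\zeta(w)\phi(w+q)\,dw.$$
The function $H$ is smooth with compact support, so $W$ is bounded. Integrating by parts $m$ times in the direction of $p$ gives $\int|W(q,p)|\,dq\le C\min(1,|p|^{-m})$. As $m>d$, $W$ is integrable.

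Finally, write $P_*$ as the sum of $a\mathbf 1_U\lambda$ and a non-negative remainder, and add $v$ to the first part. Suppose that each observation carries a label which tells from which part it comes. This can only increase the total variation distance. The likelihood ratio of one labelled observation is $1+v/a$ on the first part and 1 on the second. The likelihood ratio of the mixture therefore has the second moment
$$\mathbb E\Big(1+\frac1a\int vv'\Big)^n\le\mathbb E\exp\Big(\frac na\int vv'\Big).$$
For $\vartheta^2\le a\kappa$ this is at most $1+o(1)$ by Lemma 1, and (iii) follows. □

**Proof of Theorem 2.** Part (i) follows from Theorem 1 with $\varepsilon=L-\|f_*\|_s$, by the argument used for Theorem 5(ii).

For (ii) let $r:=n^{-1/(2t+m)}$. Place $k\asymp r^{-m}$ disjoint cubes of side $r$ in $U$. Let $\chi_l$ be the copy, rescaled to the $l$-th cube, of a fixed non-zero smooth bump with integral zero. For $\sigma\in\{-1,1\}^k$ and small $\vartheta$,
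$$f_\sigma:=f_*+\vartheta r^t\sum_l\sigma_l\chi_l$$
belongs to both Hölder classes. By the Varshamov–Gilbert lemma [19] there are at least $2^{k/8}$ sign vectors with mutual Hamming distances at least $k/8$.

For two of them put $q:=c_1r^2\sum_l(\sigma_l-\sigma'_l)\chi_l$. If $c_1$ is small, $|z|^2+q(z)$ is convex and bounded by 2 in absolute value on $B$. Integration over the sublevel sets of this function and of $|z|^2$ shows that
$$5\Delta(f_\sigma,f_{\sigma'})\ge\int q\,(f_\sigma-f_{\sigma'})\ge c\vartheta r^{t+2}=c\vartheta\tau_n(t).$$

The Kullback–Leibler divergence of $f_\sigma^{\otimes n}$ from $f_*^{\otimes n}$ is at most $C\vartheta^2nr^{2t}\le C\vartheta^2k$. By Fano's inequality [19], for small $\vartheta$ and large $n$ no rule identifies $\sigma$ with average success probability above $\eta$. A band identifies $\sigma$ whenever it covers $f_\sigma$ and is narrower than the separation. The average probability of such a width is thus at most $2\eta$. □

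### 4.2 The Band of Fixed Width

Fix $T\ge s$. Let $K^0$ be an even smooth kernel with integral 1, support in $B/8$, and vanishing moments of the orders $1,\dots,\lceil T\rceil$. The usual 'twicing' kernel $K:=2K^0-K^0*K^0$ has the same properties, with support in $B/4$. Put $K_h:=h^{-m}K(\cdot/h)$. Taylor's formula gives $\sup|f-K_h*f|\le C\|f\|_sh^s$ for $h\le1$, and likewise for $K^0$.

We use two facts from convex geometry.

(G1) The non-empty compact convex subsets of $B$ have Hausdorff $\delta$-nets of cardinality at most $\exp(C\delta^{-d/2})$, $0<\delta\le1$ (Bronshtein [5]).

(G2) If two such sets $M,M'$ have Hausdorff distance at most $\delta$, their symmetric difference lies in the closed $\delta$-neighbourhood of $\partial M$. This neighbourhood meets any ball of radius $h$ in a set of volume at most $C\delta h^d$.

The volume bound follows from the coarea formula, because the parallel surfaces bound convex sets and surface area is monotone for convex sets.

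**Proof of Theorem 3.** We may replace $M$ with $M\cap B$ and assume that this set is non-empty. Put $b:=n^{-2/(4s+m+1)}$, so that
$$\rho_n(s)=b^{s+1},\qquad nb^{2s+1}=b^{-d/2}.$$
Let $\delta_j:=2^{-j}$ and $k_j:=\delta_j^{-d/2}$, and let $J$ be the last index with $\delta_J\ge\rho_n(s)$. Let $M_j$ approximate $M$ in a $\delta_j$-net. Put $\varphi_0:=\mathbf 1_{M_0}$ and $\varphi_j:=\mathbf 1_{M_j}-\mathbf 1_{M_{j-1}}$. There are at most $e^{Ck_j}$ possible functions $\varphi_j$.

For $\delta_j\ge b$ let $\psi_j:=\varphi_j$. For $\delta_j<b$ let
$$\psi_j:=K_{h_j}*\varphi_j,\qquad h_j:=(k_j/n)^{1/(2s+1)}.$$
Here $h_j\le1$, since $s(d-4)<2$ implies $k_J\le b^{-(s+1)d/2}\le n$. Define
$$\hat P_n(M):=\sum_{j=0}^J\int\psi_j\,dP_n.$$

By (G2), $|P(M)-P(M_J)|\le C\rho_n(s)$. On level $j$ we apply Bernstein's inequality and a union bound, with total failure probability $e^{-2\kappa k_j}$.

For $\delta_j\ge b$ the error is at most $C\kappa(\sqrt{\delta_jk_j/n}+k_j/n)$. As $d\ge3$, these terms increase geometrically, and their sum is at most $C\kappa b^{s+1}$.

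For $\delta_j<b$, (G2) gives $|\psi_j|\le C\delta_j/h_j$ and $\int\psi_j^2\,dP\le C\delta_j^2/h_j$. The random error is thus at most $C\kappa\delta_jh_j^s$. The bias $|\int\varphi_j(f-K_{h_j}*f)|$ is at most $C\delta_jh_j^s$. The exponent of $\delta_j$ in $\delta_jh_j^s$ is $1-ds/(4s+2)>0$. These terms therefore also sum to at most $C\kappa b^{s+1}$.

If $s=0$, then $\hat P_n(M)=P_n(M_J)$. One more application of Bernstein's inequality, with failure probability $e^{-2\kappa k_J}$, bounds the $P_n$-measures of the $\delta_J$-neighbourhoods of all $\partial M_J$ by $C\kappa b$. So $P_n(M_J)$ may be replaced with $P_n(M)$. All failure probabilities add up to at most $e^{-\kappa}$. □

### 4.3 The Band of Data-Dependent Width

Now $d\ge5$ and $n\ge3$; for $n\le2$ we use the band $[0,1]$. Let $P$ have a density $f\in\mathcal F(s,L)$. Until the final estimate of the width, all constants depend only on $m,s,L,T,\eta$.

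**Reduction to graphs.** For a convex set $M$ and a vector $e$,
$$\mathbf 1_M=\mathbf 1_{M+\mathbb R_+e}+\mathbf 1_{M-\mathbb R_+e}-\mathbf 1_{M+\mathbb Re},$$
as one checks on each line parallel to $e$. Apply this with all coordinate vectors to a non-empty compact convex $M\subset B$. We obtain $3^m$ closed convex sets, each invariant under the addition of an orthant.

Rotate the diagonal of that orthant onto the $u$-axis. Only $2^m$ coordinate systems occur, and everything below is done in each of them. The set is now $\mathbb R^m$ or the epigraph of a convex $\sqrt m$-Lipschitz function, and it meets $B$. Truncating the function from below at $-1$ does not change the intersection with $B$; for $\mathbb R^m$ we take the constant $-1$. We mollify the result with uniform error at most $1/n$ and add $(|x|-2)_+^3$.

Up to an error $C/n$, it thus suffices to estimate $P(u<g(y))$ for the resulting convex $C^2$ functions $g$. For $|y|\le2\le|x|$ they satisfy
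$$g(x)+\nabla g(x)\cdot(y-x)\le C-2(|x|-2)^3.$$
Hence there is a ball $\Omega\subset\mathbb R^d$, depending only on $m$, such that tangent planes based outside $\Omega$ pass below $2B$. The jets
$$j_g(x):=(x,g(x),\nabla g(x)),\qquad x\in\Omega,$$
lie in a fixed ball $\mathcal J$. The measure $\nu_g(dx):=\operatorname{tr}\nabla^2g(x)\,dx$ on $\Omega$ has mass at most $C$, by the divergence theorem.

The following identity is a multivariate relative of the sweeping tangent formula [1].

**Lemma 2.** *For continuous $F$ with support in $2B$,*
$$\int_{u<g(y)}F=\frac1{|S^{d-1}|}\int_\Omega\int_{\mathbb R^d}\frac{v^T\nabla^2g(x)v}{|v|^d}\,F\big(x+v,\,g(x)+\nabla g(x)\cdot v\big)\,dv\,dx.$$

**Proof of Lemma 2.** We may assume $F\ge0$. Fix $|y|\le2$ and a unit vector $e$. The function $A(r):=g(y+re)-re\cdot\nabla g(y+re)$ decreases from $g(y)$ to $-\infty$, with derivative $-r\,e^T\nabla^2g(y+re)e$. So
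$$\int_{-\infty}^{g(y)}F(y,u)\,du=\int_0^\infty r\,e^T\nabla^2g(y+re)e\;F(y,A(r))\,dr.$$
Average over $e$, substitute $x=y+re$, integrate over $y$, and put $v=y-x$. □

**Decomposition into scales.** Let $\epsilon:=(\log n)/n$ and $b_*:=\epsilon^{2/(4s+m+1)}$, and let $b$ be the smallest power of 4 with $b\ge b_*$. The bandwidth $h$ runs through the powers of 4 in $[b,1]$. Put $\Lambda_1:=K$ and $\Lambda_h:=K_h-K_{4h}$ for $h<1$. Then $\Lambda_h$ is supported in $hB$, and $\sum_h\Lambda_h=K_b$.

Let $\omega$ be a smooth function on $\mathbb R^d$ which is 1 for $|v|\le1$ and 0 for $|v|\ge2$. The radius $r$ runs through the powers of 2 from $h$ to a fixed power of 2 which exceeds $\sup_\Omega|x|+2$. Put $\omega_{h,h}(v):=\omega(v/h)$ and $\omega_{h,r}(v):=\omega(v/r)-\omega(2v/r)$ for $r>h$. For a finite signed measure $\mu$ define the matrix-valued disc averages
$$D_{h,r}\mu(x,a,p):=\int W_{h,r}(v)\,(\Lambda_h*\mu)(x+v,a+p\cdot v)\,dv,\qquad W_{h,r}(v):=\frac{\omega_{h,r}(v)\,vv^T}{|S^{d-1}|\,r^2|v|^d},$$
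and
$$I_{h,r}(g,\mu):=r^2\int_\Omega\operatorname{tr}\big[\nabla^2g(x)\,D_{h,r}\mu(j_g(x))\big]\,dx.$$
Since $\nabla^2g$ is positive semidefinite, we have, with the Frobenius norm,
$$|I_{h,r}(g,\mu)|\le r^2\int|D_{h,r}\mu(j_g)|\,d\nu_g.\tag{3}$$

Let $H:=\{u<g(y)\}$. By Lemma 2, $\sum_{h,r}I_{h,r}(g,P)=\int_HK_b*f$. Moreover,
$$\int_H(f-K_b*f)=\int(\mathbf 1_H-K^0_b*\mathbf 1_H)(f-K^0_b*f).$$
The first factor on the right is bounded and vanishes at distance more than $b$ from the graph of $g$. The second is at most $Cb^s$ in absolute value and vanishes outside $2B$. Consequently
$$\Big|P(H)-\sum_{h,r}I_{h,r}(g,P)\Big|\le Cb^{s+1}.\tag{4}$$

**Boxes.** Let $\ell$ be a power of 2 with $h\le r<\ell\le\sqrt h$. Put $\theta:=\ell^2/r\le1$ and $k:=(\ell/r)^2$. The *box* $Q$ with base point $(x_0,a_0,p_0)$ is the image of $[-k,k]^d\times[-k,k]\times[-1,1]^d$ under
$$(\xi,\upsilon,\pi)\mapsto(x_0+r\xi,\ a_0+rp_0\cdot\xi+\ell^2\upsilon,\ p_0+\theta\pi).$$
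It consists of the jets $(x,a,p)$ with
$$|x-x_0|_\infty\le\theta,\qquad|a-a_0-p_0\cdot(x-x_0)|\le\theta^2,\qquad|p-p_0|_\infty\le\theta.$$
Base points are taken from a grid of mesh $c\theta^2$, with $c$ small, in a bounded neighbourhood of $\mathcal J$. There are at most $n^C$ boxes.

For a function $\Phi$ on $Q$, let $\|\Phi\|_Q^2$ be the sum, over all partial derivatives of order at most $m$ in the coordinates $(\xi,\upsilon,\pi)$, of their *mean* squares over the box. This is a Hilbert norm.

**Lemma 3.** *For $h\le r<\ell\le\sqrt h$ and all $g$ as above,*
$$|I_{h,r}(g,P)|\le C\ell^2\max_Q\|D_{h,r}P\|_Q.$$

**Proof of Lemma 3.** We use the parametrization of Minty [14], in the manner of Dudley's covering [8]. Write $p=\nabla g(x)$ and $p'=\nabla g(x')$. By convexity,
$$|x-x'|^2+|p-p'|^2\le|(x+p)-(x'+p')|^2,$$
$$0\le g(x)-g(x')-p'\cdot(x-x')\le(p-p')\cdot(x-x').$$
Cover the bounded set $\{x+\nabla g(x):x\in\Omega\}$ by $C\theta^{-d}$ sets of diameter $\theta/2$. By the two inequalities, the jets belonging to one of these sets lie in one box. Thus $C\theta^{-d}$ boxes cover $j_g(\Omega)$.

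Divide each box into cells which are unit cubes in $(\xi,\upsilon,\pi)$. In a cell, $x$ ranges over a cube of side $r$ and $p$ over a cube of side $\theta$. On a line in the $i$-th coordinate direction $\partial_ig$ is monotone. The integral of $\partial_i^2g$ over the part of this line whose jets lie in the cell is therefore at most $\theta$. Hence
$$\nu_g\{x:j_g(x)\in\text{cell}\}\le d\theta r^{d-1}.$$

Let $\Phi:=D_{h,r}P$. Since $m>(2d+1)/2$, Sobolev's embedding on each cell gives $\sum_{\text{cells of }Q}\sup|\Phi|^2\le Ck^{d+1}\|\Phi\|_Q^2$. With $\theta/r=k$ we obtain
$$\int|\Phi(j_g)|^2d\nu_g\le C\theta^{-d}\cdot\theta r^{d-1}\cdot k^{d+1}\max_Q\|\Phi\|_Q^2=Ck^2\max_Q\|\Phi\|_Q^2.$$
The assertion follows from (3), the Cauchy–Schwarz inequality and $r^2k=\ell^2$. □

Next we bound derivatives. Let $\bar W(v):=r^{-d}\mathbf 1\{|v|\le2r\}$ if $r>h$, and $\bar W(v):=h^{-2}|v|^{2-d}\mathbf 1\{|v|\le2h\}$ if $r=h$. Every derivative of $D_{h,r}\mu$ of order at most $m$ in box coordinates is bounded by
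$$C\sum_{|\alpha|\le m}h^{|\alpha|}\int\bar W(v)\,\big|\partial^\alpha(\Lambda_h*\mu)(x+v,a+p\cdot v)\big|\,dv.\tag{5}$$
For $r=h$ this is the chain rule, since the argument is affine in $(\xi,\upsilon,\pi)$ with coefficients $O(h)$. For $r>h$ first substitute $y=x+v$. The last argument becomes
$$a_0+p_0\cdot(y-x_0)+\ell^2\upsilon+\theta\pi\cdot(y-x_0-r\xi),$$
and all its derivatives in box coordinates are at most $C\ell^2\le Ch$. The derivatives of $W_{h,r}(y-x_0-r\xi)$ are at most $Cr^{-d}$. This proves (5). For order zero, (5) holds at all jets and for all $r\ge h$.

We draw two conclusions. The vanishing moments give $|\partial^\alpha(\Lambda_h*f)|\le C\|f\|_th^{t-|\alpha|}$ for $s\le t\le T$. Hence
$$\|D_{h,r}P\|_Q\le C\|f\|_th^t.\tag{6}$$

Furthermore, let $\Psi_z$ be $D_{h,r}$ applied to the unit mass at $z=(y,u)$. The integral of $\bar W$ over any ball of radius $h$ is at most $C(h/r)^d$. So at a jet $j=(x,a,p)$ with bounded $p$, the function $\Psi_z$ and the derivatives in question are bounded by
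$$\frac C{hr^d}\mathbf 1_{S(j)}(z),\qquad S(j):=\{|y-x|\le3r,\ |u-a-p\cdot(y-x)|\le Ch\}.\tag{7}$$
Note that $P(S(j))\le Chr^d$.

**The statistics.** Put
$$\sigma(h,r):=\sqrt{\frac{\epsilon}{hr^d}},\qquad U_Q:=\frac1{n(n-1)}\sum_{i\ne i'}\langle\Psi_{Z_i},\Psi_{Z_{i'}}\rangle_Q,\qquad N_{h,r,\ell}:=\max_Q\sqrt{\max(U_Q,0)}.$$
We quote the following result of Giné, Latała and Zinn [9].

**Inequality for U-statistics.** Let $G$ be a bounded symmetric kernel with $\int G(z,\cdot)\,dP=0$ for all $z$, and let $\|G\|_{op}$ be its operator norm on $L_2(P)$. For $\kappa\ge1$, with probability at least $1-Ce^{-\kappa}$,
$$\Big|\sum_{i\ne i'}G(Z_i,Z_{i'})\Big|\le C\Big(n\|G\|_{L_2(P^2)}\kappa^{1/2}+n\|G\|_{op}\kappa+\sqrt n\sup_z\|G(z,\cdot)\|_{L_2(P)}\kappa^{3/2}+\sup|G|\,\kappa^2\Big).$$

**Lemma 4.** *With probability at least $1-\eta/n$ the following inequalities hold simultaneously.*

*(i) $\sup_{\mathcal J}|D_{h,r}(P_n-P)|\le C\sigma(h,r)$ whenever $\sigma(h,r)\le1$.*

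*(ii) $\big|N_{h,r,\ell}-\max_Q\|D_{h,r}P\|_Q\big|\le C\sigma(h,\ell)$ whenever $h\le r<\ell\le\sqrt h$ and $\sigma(h,\ell)\le1$.*

The error in (ii) involves $\ell$ and not the smaller radius $r$. This is what makes adaptation possible.

**Proof of Lemma 4.** At a fixed jet, (i) follows from (7) and Bernstein's inequality, with a failure probability below any prescribed power of $1/n$. The functions $\Psi_z$ have Lipschitz constants at most $n^C$ on $\mathcal J$, so a grid of polynomial size suffices.

For (ii) fix a box. Let $G(z,z'):=\langle\Psi_z,\Psi_{z'}\rangle_Q$ and $V:=h\ell^d=hr^dk^{d/2}$. By (7),
$$|G(z,z')|\le C(hr^d)^{-2}\operatorname*{mean}_{j\in Q}\mathbf 1_{S(j)}(z)\mathbf 1_{S(j)}(z').$$
For fixed $z$, the condition $z\in S(j)$ confines $\xi$ to a ball of radius 3. So it holds on a fraction at most $Ck^{-d}$ of the box. It follows that
$$\sup|G|\le CV^{-2},\qquad\sup_z\int|G(z,\cdot)|\,dP\le CV^{-1},\qquad\iint|G|\,dP\,dP\le C.$$
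With Schur's test for the operator norm, the four norms in the quoted inequality are at most $CV^{-1}$, $CV^{-1}$, $CV^{-3/2}$ and $CV^{-2}$. Centring $G$ in both variables changes only the constants.

Take $\kappa=C\log n$ and write $\sigma:=\sigma(h,\ell)\le1$, so that $\kappa/(nV)=C\sigma^2$. The degenerate part in Hoeffding's decomposition of $U_Q$ is then at most $C\sigma^2$.

With $\Phi:=D_{h,r}P$, the mean of $U_Q$ is $\|\Phi\|_Q^2$, and the linear part is $2\int\langle\Phi,\Psi_z\rangle_Q\,(P_n-P)(dz)$. The integrand is bounded by $C\|\Phi\|_Q/V$. Its second moment is at most $\|G\|_{op}\|\Phi\|_Q^2$. Bernstein's inequality bounds the linear part by $C\sigma\|\Phi\|_Q$. Together,
$$\big|U_Q-\|\Phi\|_Q^2\big|\le C(\sigma\|\Phi\|_Q+\sigma^2).$$
Distinguishing the cases $\|\Phi\|_Q\ge\sigma$ and $\|\Phi\|_Q<\sigma$, we get $|\sqrt{\max(U_Q,0)}-\|\Phi\|_Q|\le C\sigma$. A union bound over the polynomially many boxes, scales and coordinate systems completes the proof. □

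**Proof of Theorem 4.** For given $h$, call a power of two $\ell\in[h,\sqrt h]$ admissible if $\sigma(h,\ell)\le1$. The value $\sqrt h$ is always admissible, because $\sigma(h,\sqrt h)\le b_*^s$. Let $\ell_h$ minimize the observable quantity
$$E(h,\ell):=\ell^2\Big(\sigma(h,\ell)+\sum_{h\le r<\ell}\big(\sigma(h,\ell)+N_{h,r,\ell}\big)\Big)$$
over the admissible values. We estimate $P(u<g(y))$ by
$$\sum_h\sum_{r\ge\ell_h}I_{h,r}(g,P_n).$$

*Coverage.* We work on the event of Lemma 4. By (3), Lemma 4(i) and $d\ge5$,
$$\sum_{r\ge\ell_h}|I_{h,r}(g,P_n-P)|\le C\sum_{r\ge\ell_h}r^2\sigma(h,r)\le C\ell_h^2\sigma(h,\ell_h).$$
By Lemma 3 and Lemma 4(ii), the omitted terms satisfy $\sum_{r<\ell_h}|I_{h,r}(g,P)|\le CE(h,\ell_h)$. In view of (4) and $1/n\le b^{s+1}$, the error for each of the $3^m$ sets is at most
$$C\Big(b^{s+1}+\sum_hE(h,\ell_h)\Big),\tag{8}$$
uniformly in $M$. The centre of the band is the signed sum of the $3^m$ estimates, or 0 if $M\cap B=\emptyset$. Its radius is $3^m$ times the largest of the values (8) over the coordinate systems. This band is universal for $\mathcal F(s,L)$ and involves neither $t$ nor $L'$.

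*Width.* Let also $f\in\mathcal F(t,L')$. By (6) and Lemma 4(ii), for admissible $\ell$,
$$E(h,\ell)\le C(\log n)\,\ell^2\big(\sigma(h,\ell)+h^t\big).$$
Put $h_t:=\epsilon^{1/(2t+m)}$, so that $\sigma(h_t,h_t)=h_t^t$. There are three cases.

(a) If $h\ge h_t$, then $\ell=h$ is admissible and the sum in $E(h,h)$ is empty. Hence
$$E(h,h)=\epsilon^{1/2}h^{2-m/2}\le h_t^{t+2}.$$

(b) If $h<h_t$ and $\sigma(h,\sqrt h)>h^t$, we take $\ell=\sqrt h$. Then
$$E(h,\ell)\le C(\log n)\,\epsilon^{1/2}h^{(3-m)/4}\le C(\log n)\,b_*^{s+1}.$$

(c) Otherwise $\sigma(h,h)>h^t\ge\sigma(h,\sqrt h)$. We take the smallest power of two $\ell$ with $\sigma(h,\ell)\le h^t$. It is admissible and satisfies $\ell\le2(\epsilon/h^{2t+1})^{1/d}$. Thus
$$E(h,\ell)\le C(\log n)\,\epsilon^{2/d}h^{t-(4t+2)/d}\le C(\log n)\,h_t^{t+2}.$$
In the last step we used $h<h_t$ and $t(d-4)\ge s(m-5)\ge2$, which makes the exponent of $h$ non-negative.

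There are at most $C\log n$ bandwidths. Therefore
$$w_n\le C(\log n)^2\Big(\epsilon^{\frac{2s+2}{4s+m+1}}+\epsilon^{\frac{t+2}{2t+m}}\Big).$$
Both exponents are at most $1/2$, and the theorem follows. □
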